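# Constant-Step Ishikawa Iterates of Asymptotically Strict Pseudocontractions Can Converge Weakly to a Nonfixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and He proved a weak convergence theorem for the Ishikawa process of an asymptotically $\kappa$-strict pseudocontraction in the intermediate sense, assuming that the steps stay below a bound of order $1-\kappa$. We show that for $\kappa\ge 0.99$ their bound cannot be multiplied by $12$, even if the steps are constant and every power of the mapping is a $\kappa$-strict pseudocontraction. A small outer step does not remove the obstruction. Whenever $0<\alpha\le\beta<1$ and $\beta(1-\beta)^2\ge 3000(1-\kappa)$, some $\kappa$-strictly pseudocontractive involution of $\ell^2$ has a unique fixed point and an Ishikawa sequence, with steps $\alpha,\beta$, that converges weakly to a different point. For $\alpha=\beta\le 1/2$ and $1-\kappa\le\beta^2/200$, we obtain nonconstant periodic sequences in $\mathbb R^3$.

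## 1. Introduction and Preliminaries

All Hilbert spaces below are real, and we write $\rightharpoonup$ for weak and $\to$ for strong convergence. Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, and let $F(T)$ be the set of fixed points of $T:C\to C$. For $\kappa\in[0,1)$ we always put
$$\varepsilon=1-\kappa .$$

Following Browder and Petryshyn [1], we call $T$ a *$\kappa$-strict pseudocontraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad \forall x,y\in C. \tag{1.1}$$
It is an *asymptotically $\kappa$-strict pseudocontraction in the intermediate sense* if there are nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$ such that, for all $x,y\in C$ and $n\ge1$,
$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2+c_n. \tag{1.2}$$
The case $c_n=0$ is due to Qihou [2], and its modified Mann process was analysed by Kim and Xu [3]. The general class is due to Sahu, Xu and Yao [4].

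Zhao and He [5] treated the Ishikawa process
$$x_1\in C,\qquad y_n=\beta_nT^nx_n+(1-\beta_n)x_n,\qquad x_{n+1}=\alpha_nT^ny_n+(1-\alpha_n)x_n, \tag{1.3}$$
where $\alpha_n,\beta_n\in(0,1)$. Suppose that $T$ is uniformly continuous, has a fixed point, and satisfies (1.2) with $\sum\gamma_n<\infty$ and $\sum c_n<\infty$. Their Theorem 2.1 says that $\{x_n\}$ then converges weakly to a fixed point, provided that
$$0<a\le\alpha_n\le\beta_n\le b<b_0(\kappa):=\frac{\varepsilon}{\varepsilon+\sqrt{\varepsilon^2+2(\kappa+\sqrt{2-\kappa})^2}} . \tag{1.4}$$

We ask whether the bound on $b$ really has to vanish as $\kappa\to1$. If $T^n$ is replaced by $T$ in (1.3) and only (1.1) is assumed, the answer is easy. Take $L=(1+\kappa)/(1-\kappa)$ with $\kappa>0$, $Tx=-Lx$ and $\beta_n=1/L$. Then $Ty_n=x_n$, and the sequence never moves. But the powers of this mapping violate (1.2), and Theorem 2.5 shows that no continuous mapping with a fixed point that satisfies (1.2) can stall in this way. The well-known example of Chidume and Mutangadura [6] also concerns a process without powers, namely Mann's. We know of no published example in which (1.3) fails with constant steps $\alpha\le\beta<1$ under the remaining assumptions of [5].

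In this paper we construct such examples, and they show that the order $1-\kappa$ in (1.4) is optimal. Our mappings are $\kappa$-strictly pseudocontractive *involutions*, that is, $T^2=I$. Such a mapping is Lipschitzian and satisfies (1.2) with $\gamma_n=c_n=0$. In the examples, the first coordinate of $x_n$ stalls as it does for $Tx=-Lx$. The other coordinates keep moving, and they separate $Ty_n$ from $x_n$ enough to permit $T^2=I$.

Three ideas are borrowed. The parametrization in Lemma 1.3 is a variant of Minty's [7]. Prescribing an operator along a trajectory and then extending it is a technique from performance estimation [8], where it has also been used to produce cycles [9]. Lipschitz extensions that preserve a symmetry are studied in general in [10]; we need only the elementary case of even mappings.

The proofs rest on the following lemmas.

**Lemma 1.1** (see [11, 12]). *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

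**Lemma 1.2** (see [7]). *If $B:H\to H$ is Lipschitzian and, for some $c>0$, $\langle Bx-By,x-y\rangle\ge c\|x-y\|^2$ for all $x,y\in H$, then $B$ is bijective.*

**Lemma 1.3.** *Let $\varphi:H\to H$ be even and Lipschitzian, with*
$$\langle\varphi(d)-\varphi(d'),d-d'\rangle\ge-\kappa\|d-d'\|^2,\quad\forall d,d'\in H. \tag{1.5}$$
*Then the formula $T(\varphi(d)+d)=\varphi(d)-d$ defines a $\kappa$-strictly pseudocontractive involution of $H$, and $F(T)=\{\varphi(0)\}$.*

*Proof.* By Lemma 1.2, $B=I+\varphi$ is bijective. The formula says that $T(Bd)=B(-d)$, so $T$ is well defined and $T^2=I$. Also $(I-T)(Bd)=2d$, which identifies $F(T)$. For $x=Bd$ and $y=Bd'$,
$$\|Tx-Ty\|^2-\|x-y\|^2=-4\langle\varphi(d)-\varphi(d'),d-d'\rangle\le\kappa\|2d-2d'\|^2. \qquad\square$$

The next lemma is the main construction. It turns a pair of sequences into an Ishikawa sequence in a space with one more dimension.

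**Lemma 1.4.** *Let $\beta,\mu\in(0,1)$ and $\sigma$ satisfy*
$$2\varepsilon<\sigma\le\beta,\qquad \frac{4\mu}{(1+\mu)^2}\ge2\varepsilon+\frac{\sigma}{1-\sigma}. \tag{1.6}$$
*Let $\{\alpha_n\}\subset(0,1)$, and let $\{\xi_n\}$, $\{\zeta_n\}$ be sequences in a Hilbert space $E$ with*
$$\xi_{n+1}=(1-\lambda_n)\xi_n+\lambda_n\zeta_n,\qquad\lambda_n=\alpha_{2n-1}. \tag{1.7}$$
*Put $p_n=-((1-\beta)\xi_n+\mu\zeta_n)/\beta$. Assume that, for some $G>0$ and all $n,k\ge1$:*

(i) *$\langle\xi_n,\xi_k\rangle$, $\langle\xi_n,\zeta_k\rangle$ and $\langle\zeta_n,\zeta_k\rangle$ are nonnegative;*

(ii) *$\langle\xi_n-\xi_k,p_n-p_k\rangle+\mu\|(\xi_n-\xi_k)-(p_n-p_k)\|^2\le0$;*

(iii) *$\|\xi_n-\zeta_k\|\ge G$ and $D_{nk}:=\langle\xi_n-\zeta_k,p_n\rangle+\mu\|\xi_n-p_n\|^2\le(1-2\varepsilon/\sigma)G^2$.*

*Let $W=(1-\beta)\sqrt\sigma/G$. Then there is a $\kappa$-strictly pseudocontractive involution $T$ of $\mathbb R\times E$ with exactly one fixed point, whose first coordinate is $0$, such that the process (1.3) with $\beta_n=\beta$ and $x_1=(\beta,W\xi_1)$ satisfies*
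$$x_{2n-1}=(\beta,W\xi_n),\qquad x_{2n}=x_{2n+1},\qquad\|x_n-Tx_n\|\ge2,\quad\forall n\ge1. \tag{1.8}$$

*Proof.* The assumptions are homogeneous in $(\xi_n,\zeta_n,G)$, so we may suppose that $W=1$, that is, $G=(1-\beta)\sqrt\sigma$. Put
$$\eta=\sqrt{\sigma-2\varepsilon},\qquad\theta=\frac{1-\mu}{1+\mu}.$$
There are three steps.

*Step 1* (an even interpolant). We construct an even mapping $g:\mathbb R\times E\to E$ such that
$$\|g(h,z)-g(h',z')\|^2\le\eta^2(h-h')^2+\theta^2\|z-z'\|^2, \tag{1.9}$$
$$g\Big(1,\frac{\xi_n-p_n}2\Big)=\frac{\xi_n+p_n}2,\qquad g\Big(\beta,\frac{1+\mu}2\zeta_n\Big)=\frac{1-\mu}2\zeta_n. \tag{1.10}$$

To a triple $(h,u,v)$ attach the point $(h,(u-v)/2)$ and the value $(u+v)/2$. The triple $(h,u,v)^*=(-h,v,u)$ has the opposite point and the same value. Our data are the triples
$$X_n=(1,\xi_n,p_n),\qquad Z_n=(\beta,\zeta_n,-\mu\zeta_n),$$
together with $X_n^*$ and $Z_n^*$. For two triples, (1.9) reads $q(u-u',v-v')\le\eta^2(h-h')^2$, where
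$$q(u,v)=\frac{\|u+v\|^2-\theta^2\|u-v\|^2}4=\langle u,v\rangle+\frac{\mu\|u-v\|^2}{(1+\mu)^2}=\frac{\langle u+\mu v,v+\mu u\rangle}{(1+\mu)^2}.$$
Applying $*$ to both triples does not change this condition, so six kinds of pairs have to be checked.

For $(X_n,X_k)$ we have $q\le0$ by (ii), and for $(Z_n,Z_k)$ we have $q=0$. Since $\xi_n-p_n=(\xi_n+\mu\zeta_n)/\beta$, condition (i) shows that in both cases the $E$-components $z,z'$ of the two points satisfy $\|z+z'\|\ge\|z-z'\|$. Hence $q\le0$ also for $(X_n,X_k^*)$ and $(Z_n,Z_k^*)$.

For $(X_n,Z_k)$ and $(X_n,Z_k^*)$, the last expression for $q$ gives, respectively,
$$q(\xi_n,p_n)-\theta\langle\zeta_k,p_n+\mu\xi_n\rangle,\qquad q(\xi_n,p_n)-\theta\langle\zeta_k,\xi_n+\mu p_n\rangle .$$
By (i), $\langle\zeta_k,\xi_n\rangle\ge0\ge\langle\zeta_k,p_n\rangle$. So both numbers are at most $D_{nk}$, and $D_{nk}\le\eta^2(1-\beta)^2$ by (iii). This suffices, because $|h-h'|\ge1-\beta$ for these pairs.

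Thus the data define a mapping that is nonexpansive for the Hilbert norm $(\eta^2h^2+\theta^2\|z\|^2)^{1/2}$. Extend it to $\tilde g$ by Lemma 1.1, and put $g(d)=(\tilde g(d)+\tilde g(-d))/2$. The data are even, so (1.9) and (1.10) hold.

*Step 2* (the involution). For $d=(h,z)$ define $R(d)=z+g(d)$ and
$$f(d)=\max\Big\{0,\ (1-\sigma)h-(\beta-\sigma)-\sqrt\sigma\,\inf_n\|R(d)-\xi_n\|\Big\},$$
$$\varphi(d)=\big(-f(d)-f(-d),\ g(d)\big).$$
Then $\varphi$ is even and Lipschitzian. Since $\sigma\le\beta$, we have $f(d)=0$ whenever $h\le0$.

To verify (1.5), take $d=(h,z)$ and $d'=(h',z')$ with $h\ge h'$. Write
$$s=h-h',\qquad t=\|z-z'\|,\qquad r=\|R(d)-R(d')\|,$$
$$J=f(d)-f(d')+f(-d)-f(-d').$$
By (1.9),
$$2\langle g(d)-g(d'),z-z'\rangle=r^2-t^2-\|g(d)-g(d')\|^2\ge r^2-(1+\theta^2)t^2-\eta^2s^2 .$$
Now $2\kappa-\eta^2=2-\sigma$, and (1.6) gives $2\kappa-1-\theta^2\ge\sigma/(1-\sigma)$. So (1.5) follows once we show that
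$$2Js\le(2-\sigma)s^2+r^2+\frac{\sigma t^2}{1-\sigma}. \tag{1.11}$$

If $f(-d)=0$, then $J\le f(d)-f(d')\le(1-\sigma)s+\sqrt\sigma\,r$. In this case (1.11) follows from $2\sqrt\sigma\,rs\le\sigma s^2+r^2$.

If $f(-d)>0$, then $h'\le h<0$, so $f(d)=f(d')=0$. As $R(-d)=R(d)-2z$, we obtain
$$J\le-(1-\sigma)s+\sqrt\sigma\,(r+2t).$$
In this case (1.11) follows from
$$2\sqrt\sigma\,rs\le\sigma s^2+r^2,\qquad4\sqrt\sigma\,ts\le4(1-\sigma)s^2+\frac{\sigma t^2}{1-\sigma}.$$
Lemma 1.3 now provides $T$, whose only fixed point is $(0,g(0))$.

*Step 3* (the iterates). At $d=(1,(\xi_n-p_n)/2)$ we have $R(d)=\xi_n$, $f(d)=1-\beta$ and $f(-d)=0$. At $d=(\beta,(1+\mu)\zeta_n/2)$ we have $R(d)=\zeta_n$ and $f(d)=f(-d)=0$, by (iii) and the identity
$$(1-\sigma)\beta-(\beta-\sigma)=\sigma(1-\beta)=\sqrt\sigma\,G.$$
Using the definition of $T$ and $T^2=I$, we get
$$T(\beta,\xi_n)=(\beta-2,p_n),\qquad T(-\beta,-\mu\zeta_n)=(\beta,\zeta_n). \tag{1.12}$$
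If $x_{2n-1}=(\beta,\xi_n)$, then $T^{2n-1}=T$ gives $y_{2n-1}=(-\beta,-\mu\zeta_n)$. Hence $x_{2n}=(\beta,\xi_{n+1})$ by (1.7) and (1.12). Since $T^{2n}=I$, we have $x_{2n+1}=x_{2n}$. Induction proves the two equalities in (1.8), and the inequality follows from (1.12). $\square$

**Lemma 1.5.** *In the notation of Lemma 1.4, assume* (i), *$2\mu\le\beta$, and $\|\zeta_n\|\le1$ for all $n$. Then*
$$D_{nk}\le\frac{1-\beta}\beta\langle\xi_n,\zeta_k-\xi_n\rangle+\frac\mu\beta\langle\zeta_k,\zeta_n\rangle+\frac\mu{\beta^2}\big(\|\xi_n\|^2+\mu^2\big). \tag{1.13}$$
*Moreover,* (ii) *holds if there is $M\ge0$ such that*
$$\|\zeta_n-\zeta_k\|\le M\|\xi_n-\xi_k\|\quad\forall n,k,\qquad\mu M+\frac{4\mu}\beta\le1-\beta. \tag{1.14}$$

*Proof.* Expand $D_{nk}$. The coefficient of $\langle\xi_n,\zeta_n\rangle$ is $2\mu^2/\beta^2-\mu/\beta\le0$, and dropping this term gives (1.13). With $u=\xi_n-\xi_k$ and $v=\zeta_n-\zeta_k$, the left side of (ii), multiplied by $\beta$, equals
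$$\beta\|u\|^2-\langle u,u+\mu v\rangle+\frac\mu\beta\|u+\mu v\|^2. \tag{1.15}$$
Under (1.14) we have $\mu M\le1$, so this is at most $(\beta-1+\mu M+4\mu/\beta)\|u\|^2\le0$. $\square$

**Lemma 1.6.** *Let $0<\alpha<1$ and $m\in\{2,3,\dots,\infty\}$. Let $\{e_n\}$ be the standard basis of $E=\ell^2(\mathbb Z/m\mathbb Z)$, where for $m=\infty$ we take $E=\ell^2(\mathbb Z)$ and $1/m=0$. Put*
$$\zeta_n=e_n,\qquad\xi_n=\alpha\sum_{j\ge1}(1-\alpha)^{j-1}e_{n-j},\qquad G=\|\zeta_0-\xi_1\|.$$
*Then condition* (i) *holds, (1.7) holds with $\lambda_n=\alpha$, and for all $n,k$,*
$$\|\zeta_n-\zeta_k\|\le\frac2\alpha\|\xi_n-\xi_k\|,\qquad\|\xi_n\|^2\le\alpha+\frac1m, \tag{1.16}$$
$$\|\xi_n-\zeta_k\|^2\ge G^2\ge(1-\alpha)^2\Big(1-\frac1m\Big),\qquad\langle\xi_n,\zeta_k-\xi_n\rangle\le\frac{\alpha G^2}{2(1-\alpha)}. \tag{1.17}$$

*Proof.* Conditions (i) and (1.7) are immediate. Let $Ve_n=e_{n+1}$. Then $\xi_{n+1}=V\xi_n$ and $\alpha\zeta_n=(V-(1-\alpha)I)\xi_n$, which gives the first inequality.

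The coordinates of $\xi_n$ are nonnegative and have sum $1$. A smallest one occurs at $e_n$, and it is at most $1/m$. The largest occurs at $e_{n-1}$, and by (1.7) it is at most $\alpha+1/m$. Hence $1/m\le\|\xi_n\|^2\le\alpha+1/m$.

By the position of the largest coordinate and shift invariance, it suffices to prove (1.17) for $n=1$, $k=0$. Put $w=\zeta_0-\xi_0$. Then
$$\|w\|^2\ge1-\frac2m+\frac1m,\qquad\zeta_0-\xi_1=(1-\alpha)w .$$
Finally, $\|\xi_1\|=\|\xi_0\|=\|\xi_1-\alpha w\|$ gives $\langle\xi_1,w\rangle=\alpha\|w\|^2/2$. These three relations imply (1.17). $\square$

## 2. Main Results

**Theorem 2.1.** *Let $\kappa,\beta\in(0,1)$ satisfy*
$$\beta(1-\beta)^2\ge3000(1-\kappa). \tag{2.1}$$
*Let $\beta_n=\beta$, and let $\{\alpha_n\}$ be either a constant sequence in $(0,\beta]$ or an arbitrary sequence in $(0,\beta/20]$. Then there are a $\kappa$-strictly pseudocontractive involution $T$ of $\ell^2$ with exactly one fixed point, and a point $x_1$, such that the sequence (1.3) converges weakly to a point outside $F(T)$. Moreover, $\|x_n-Tx_n\|\ge2$ for all $n$.*

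*Proof.* We apply Lemma 1.4 with $E=\ell^2(\mathbb Z)$ and
$$\sigma=10\varepsilon,\qquad\mu=4\varepsilon. \tag{2.2}$$
By (2.1), $\sigma\le\beta$, $\varepsilon\le0.01$ and $\mu/\beta\le(1-\beta)^2/750$. Since $16/1.04^2>2+10/0.9$, condition (1.6) holds. The bound required in (iii) is $D_{nk}\le\frac45G^2$. The second inequality of (1.14) holds whenever $M\le680/\beta$.

It is enough to find sequences satisfying (1.7) and (i)–(iii) for which $\{\xi_n\}$ converges weakly. Indeed, by (1.8), $\{x_n\}$ then has a weak limit with first coordinate $\beta$, whereas the fixed point has first coordinate $0$.

*Case 1* ($\alpha_n=\alpha\in(\beta/20,\beta]$). Use Lemma 1.6 with $m=\infty$. By (1.16) we may take $M=40/\beta$, so (ii) holds. Since $\alpha\le\beta$, (1.13), (1.16) and (1.17) give
$$D_{nk}\le\frac{G^2}2+\frac{3\mu}\beta\le\frac{G^2}2+\frac{(1-\beta)^2}{250}\le\frac45G^2 .$$
Also $\xi_n=V^n\xi_0\rightharpoonup0$.

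*Case 2* ($\alpha_n\le\beta/20$ for all $n$). Now $\zeta_n$ has to vary slowly, so we let it travel along the polygonal path through the basis vectors,
$$\Gamma(t)=\sum_{i\in\mathbb Z}\max\{0,1-|t-i|\}\,e_i .$$
Put $\tau=\beta/120$ and
$$t_1=0,\qquad t_{n+1}=t_n+\min\{1,\lambda_n/\tau\},\qquad\zeta_n=\Gamma(t_n).$$
Define $\xi_n$ by $\xi_1=0$ and (1.7). All coordinates are nonnegative, so (i) holds. The coordinates of $\zeta_n$ have sum $1$, those of $\xi_n$ have sum at most $1$, and $\frac12\le\|\zeta_n\|^2\le1$.

The $i$th coordinate of $\xi_n$ is at most the sum of $\lambda_j$ over those $j<n$ with $|t_j-i|<1$. The corresponding increments $t_{j+1}-t_j$ have sum less than $3$. So at most two of these $\lambda_j$ are at least $\tau$, and the others have sum at most $3\tau$. Thus
$$\langle\xi_n,e_i\rangle\le\frac\beta{10}+3\tau=\frac\beta8,\quad\forall n,i. \tag{2.3}$$
It follows that $\langle\xi_n,\zeta_k\rangle\le\beta/8$, $\|\xi_n\|^2\le\beta/8$ and $\|\xi_n-\zeta_k\|^2\ge1/4$. By (1.13),
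$$D_{nk}\le\frac18+\frac{2\mu}\beta<\frac15 .$$
Hence (iii) holds with $G=1/2$.

To verify (1.14), fix $k<n$. Let $i=\lfloor t_{n-1}\rfloor$, and consider the functional
$$\Lambda(u)=\langle u,e_{i-2}+e_{i-1}+e_i+e_{i+1}\rangle,$$
which has norm $2$. For $j\le n-1$, the numbers $\Lambda(\zeta_j)$ are nondecreasing in $j$, and they equal $1$ when $t_j\ge i-2$. The vector $\xi_j$ is a combination of $\zeta_1,\dots,\zeta_{j-1}$ with nonnegative coefficients of sum at most $1$. Therefore
$$\Lambda(\xi_{j+1})-\Lambda(\xi_j)=\lambda_j\big(\Lambda(\zeta_j)-\Lambda(\xi_j)\big)\ge0,\quad j\le n-1 .$$
If also $t_j\ge i-2$, then by (2.3) this increment is at least $\lambda_j/2\ge\tau(t_{j+1}-t_j)/2$.

Let $l$ be the first index with $l\ge k$ and $t_l\ge i-2$. Either $l=k$, or $t_l<i-1$ and hence $t_n-t_l>1$. Summing the increments, we obtain
$$2\|\xi_n-\xi_k\|\ge\Lambda(\xi_n-\xi_k)\ge\frac\tau2\min\{1,t_n-t_k\}.$$
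On the other hand, $\|\zeta_n-\zeta_k\|\le\sqrt2\min\{1,t_n-t_k\}$. So (1.14) holds with $M=4\sqrt2/\tau<680/\beta$, and (ii) follows.

If $\sum\lambda_n=\infty$, then $t_n\to\infty$. From some index on, each fixed coordinate of $\xi_n$ is then multiplied by $1-\lambda_n$ at every step, so $\xi_n\rightharpoonup0$. If $\sum\lambda_n<\infty$, then $\{\xi_n\}$ converges strongly by (1.7). $\square$

For one particular ratio of the two steps, the constant can be made much smaller.

**Theorem 2.2.** *Let $0.99\le\kappa<1$. Then the conclusion of Theorem 2.1 holds for the constant steps*
$$\alpha_n=2.4(1-\kappa),\qquad\beta_n=4(1-\kappa).$$

*Proof.* Put $\alpha=2.4\varepsilon$, $\beta=\sigma=4\varepsilon$ and $\mu=1.6\varepsilon$. Since $\varepsilon\le0.01$ and
$$\frac{6.4}{1.016^2}>6.19>2+\frac4{0.96},$$
condition (1.6) holds. Take the sequences of Lemma 1.6 with $m=\infty$, and let $\rho=1-\alpha$. Then $G^2\ge\rho^2>0.95$, $\langle\xi_n,\zeta_n\rangle=0$, and
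$$\langle\xi_n,\xi_k\rangle=S\rho^{|n-k|},\qquad S=\frac\alpha{2-\alpha}. \tag{2.4}$$

For (iii) we need $D_{nk}\le G^2/2$. The last term of (1.13) equals $0.24/(2-\alpha)+0.16\mu<1/8$. If $k\ne n$, the sum of the first two terms is at most $0.3G^2$ by (1.17). If $k=n$, this sum is
$$-\frac{0.6(1-\beta)}{2-\alpha}+0.4\le0.112<0.3G^2 .$$
Thus $D_{nk}\le0.3G^2+1/8<G^2/2$.

For (ii), let $j=|n-k|\ge1$, $u=\xi_n-\xi_k$ and $v=\zeta_n-\zeta_k$. By (2.4),
$$\|u\|^2=2S(1-\rho^j)\ge2S\alpha,\qquad\langle u,Vu\rangle=S(2\rho-\rho^{j+1}-\rho^{j-1})\ge-S\alpha^2 .$$
Hence $\omega:=\langle u,Vu\rangle/\|u\|^2\ge-\alpha/2\ge-0.012$. Since $\alpha v=Vu-\rho u$, we have
$$u+\mu v=Au+\tfrac23Vu,\qquad A=\tfrac13+\mu\in\big[\tfrac13,0.35\big].$$
Expression (1.15), divided by $\|u\|^2$, is therefore
$$\beta-A+0.4\big(A^2+\tfrac49\big)-\tfrac23\omega(1-0.8A)\le0.04-0.333+0.227+0.008<0 .$$
So Lemma 1.4 applies, and $x_n\rightharpoonup(\beta,0)\notin F(T)$. $\square$

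Let $b^*(\kappa)$ be the supremum of those $b\in(0,1)$ for which [5, Theorem 2.1] remains true when the requirement $b<b_0(\kappa)$ is deleted from (1.4).

**Corollary 2.3.** *For $0.99\le\kappa<1$,*
$$\frac{1-\kappa}3<b_0(\kappa)\le b^*(\kappa)\le4(1-\kappa)<12\,b_0(\kappa).$$
*The same inequalities hold if $b^*(\kappa)$ is defined using only constant steps and only $\kappa$-strictly pseudocontractive involutions.*

*Proof.* Since $\kappa+\sqrt{2-\kappa}\le2$ and $\varepsilon\le0.01$, the denominator in (1.4) is less than $3$. This gives the two outer inequalities. The other two follow from [5, Theorem 2.1] and Theorem 2.2. $\square$

Next we show that the process also fails in finite dimensions.

**Theorem 2.4.** *Let $m\ge2$ be an integer, and let $\kappa\in(0,1)$ and $\beta\in(0,1/2]$ satisfy*
$$\min\{\beta,m\beta^2\}\ge400(1-\kappa).$$
*Then there are a $\kappa$-strictly pseudocontractive involution of $\mathbb R^{m+1}$ with exactly one fixed point, and a point $x_1$, for which the sequence (1.3) with $\alpha_n=\beta_n=\beta$ is periodic and nonconstant. In particular, this happens in $\mathbb R^3$ whenever $\beta\le1/2$ and $1-\kappa\le\beta^2/200$.*

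*Proof.* Choose $\sigma,\mu$ by (2.2), so that (1.6) holds as before. Use Lemma 1.6 with $\alpha=\beta$ and the given $m$. Both $\mu/\beta$ and $\mu/(m\beta^2)$ are at most $0.01$. Thus (1.14) holds with $M=2/\beta$. Also $G^2\ge1/8$, and (1.13) gives
$$D_{nk}\le\frac{G^2}2+\frac\mu\beta+\frac\mu{\beta^2}\Big(\beta+\frac1m+\mu^2\Big)\le\frac{G^2}2+0.031\le\frac45G^2 .$$
So Lemma 1.4 applies. Since $\xi_{n+m}=\xi_n\ne\xi_{n+1}$, the first assertion follows from (1.8). For the last assertion, take $m=2$ and note that $2\beta^2\le\beta$. $\square$

Finally, we show that for constant steps the weak convergence in Theorems 2.1 and 2.2 cannot be replaced by strong convergence. No smallness of the steps and no summability are needed.

**Theorem 2.5.** *Let $T:C\to C$ be a continuous asymptotically $\kappa$-strict pseudocontraction in the intermediate sense with $F(T)\ne\emptyset$. Let $\beta_n=\beta\in(0,1)$ and $\inf_n\alpha_n>0$. If the sequence (1.3) converges strongly, then its limit belongs to $F(T)$.*

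*Proof.* Let $\{u_n\}$, $\{v_n\}$ be bounded sequences in $C$, and let $m_n\to\infty$. By (1.2), the vectors $R_n=(I-T^{m_n})u_n-(I-T^{m_n})v_n$ satisfy
$$\varepsilon\|R_n\|^2\le2\langle u_n-v_n,R_n\rangle+o(1). \tag{2.5}$$
Taking for $v_n$ a fixed point shows that $\{T^{m_n}u_n\}$ is bounded. Inequality (2.5) also shows that $u_n-v_n\to0$ implies $T^{m_n}u_n-T^{m_n}v_n\to0$.

After a translation we may assume that $x_n\to0\in C$. Put $w_n=T^n0$, which is a bounded sequence. Then $y_n-\beta w_n\to0$, and $T^ny_n=x_n+(x_{n+1}-x_n)/\alpha_n\to0$. Consequently,
$$T^n(\beta w_n)\to0,\qquad T^{2n}(\beta w_n)-w_n\to0 . \tag{2.6}$$

Let $r_n=(1-\beta)w_n-w_{2n}$. Apply (2.5) to the pair $(w_n,\beta w_n)$ with $m_n=n$, and to the pair $(\beta w_n,0)$ with $m_n=2n$. By (2.6), this gives
$$\varepsilon\|r_n\|^2\le2(1-\beta)\langle w_n,r_n\rangle+o(1),\qquad\varepsilon\|r_n\|^2\le-2\beta\langle w_n,r_n\rangle+o(1).$$
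Adding these with weights $\beta$ and $1-\beta$ yields $r_n\to0$.

Now apply (2.5) to the pair $(\beta w_n,\beta w_{2n})$ with $m_n=2n$. Here $u_n-v_n=\beta^2w_n+o(1)$, and (2.6) gives $R_n=-(1-\beta^2)w_n+o(1)$. Hence
$$0\le-2\beta^2(1-\beta^2)\|w_n\|^2+o(1).$$
Thus $T^n0\to0$, and continuity gives $T0=0$. $\square$

**Remark 2.6.** Corollary 2.3 determines the order of $b^*(\kappa)$ as $\kappa\to1$, but not its exact value. Theorem 2.4 reaches steps of order $1-\kappa$ in dimension of order $1/(1-\kappa)$. In a fixed dimension it reaches only steps of order $\sqrt{1-\kappa}$, and we do not know whether that order is optimal. The examples concern the process (1.3), and we make no claim about the hybrid projection process of [5, Theorem 2.3].
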